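# PULLABLE BUT NOT ADDITIVE: THE LOCAL-TO-GLOBAL GAP FOR COALITION DISTORTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PullSHAP approximates the Shapley values of $F=f\circ p$ by replacing the encoder $p$, on each baseline–explicand box, with an additive surrogate. The surrogate is exact on all boxes precisely when $p$ is additively separable. We show that this characterization is unstable in high dimension. We construct bounded smooth encoders $p:[0,1]^d\to\mathbb R^r$, with $r=\lceil d\log d\rceil$, whose Euclidean coalition distortion is $O(d^{-1/2})$ for *every* baseline, explicand and coalition. Yet their uniform distance from every multilinear-plus-additive map is at least $1/2$. With exact integration, PullSHAP has absolute $\ell_1$ error $O(d^{-1/2})$ on these encoders for every head whose gradient is bounded and Lipschitz with constants $O(1)$.

The distortion rate is optimal. The largest ratio of uniform distance from additivity to worst-case distortion is $\Theta(\log d)$ for scalar encoders, $\Theta(\sqrt d)$ for Euclidean encoders with $r\ge d\log d$, and $\Theta(d)$ for the worst norm when $r\ge d^2\log d$. For all other $r$ we determine it up to logarithmic factors. The scalar example also shows that the Sun–Sundararajan characterization of when integrated gradients equal Shapley values has no dimension-free stable version. The examples have very large derivatives, and we do not bound their quadrature error.

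## 1 INTRODUCTION

When a predictor factors as $F=f\circ p$, one would like to know which encoders $p$ allow Shapley attributions to be computed through the latent space. Anonymous (2027) give a sufficient condition. Their method, PullSHAP, integrates the encoder Jacobian from the baseline to the explicand and obtains one latent vector, or *atom*, per feature. The *coalition distortion* measures how well sums of atoms reproduce $p$ at hybrid inputs. They bound it by the mixed curvature of $p$, in any norm, and identify cross-feature interaction as the obstruction on the encoder side.

We ask how far this condition is from necessary. One box says little about an encoder, so we assume that the distortion is small on all boxes. If it is zero, the encoder is additive. If it is merely small, must the encoder be nearly additive?

It need not be. There are smooth encoders whose distortion tends to zero uniformly over all boxes as $d$ grows, although on a suitable data distribution additive maps predict them hardly better than the zero map (T1). The size of the effect depends on the latent norm (T2). We then prove converse inequalities, which show that the examples are optimal in three regimes (T3). The outcome is

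$$
\sup_p\ \frac{\text{uniform distance of }p\text{ from additive maps}}{\text{largest coalition distortion of }p}\ \asymp\
\begin{cases}
\log d, & r=1,\\
\sqrt d, & \text{Euclidean norm},\ r\ge d\log d,\\
d, & \text{worst norm},\ r\ge d^2\log d.
\end{cases}\tag{1}
$$

Finally, exactly integrated PullSHAP is accurate on the encoders of T1 for all heads with controlled first and second derivatives (T5). Uniform accuracy therefore extends to encoders at constant distance from the additive class.

**Contributions.** We give (i) uniformly pullable encoders that are far from additive; (ii) the matching bounds in Equation 1, with the dependence on $r$ up to logarithms; and (iii) a counterexample to dimension-free stability of the theorem of Sun & Sundararajan (2011). The main difficulty in the construction is to control gradient integrals along every segment in the cube at once. We do this by deforming the segment in the complex plane.

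## 2 PROBLEM SETUP

Let $d\ge2$, let $p:[0,1]^d\to\mathbb R^r$ be $C^1$, and fix a norm on $\mathbb R^r$. For a baseline $x^0$ and explicand $x$, put $\Delta x=x-x^0$. Let $x_S$ agree with $x$ on $S\subseteq[d]$ and with $x^0$ elsewhere. The atoms of Anonymous (2027) are

$$a_j=\Delta x_j\int_0^1\partial_jp(x^0+t\Delta x)\,dt,\qquad \sum_ja_j=p(x)-p(x^0).$$

We study their coalition distortion, maximized over all boxes:

$$D^*(p)=\sup_{x^0,x,S}\Big\|p(x_S)-p(x^0)-\sum_{j\in S}a_j\Big\|.\tag{2}$$

For an ordering $\sigma$ of $[d]$, let $S_j$ be the set of predecessors of $j$, and let $m_j^\sigma=p(x_{S_j\cup\{j\}})-p(x_{S_j})$. The Shapley value $\phi_j^{\rm Sh}(F)$ is the mean of $F(x_{S_j\cup\{j\}})-F(x_{S_j})$ over all orderings. With $z^0=p(x^0)$ and $\Delta z=p(x)-z^0$, exactly integrated PullSHAP is

$$\phi_j^{\rm Pull}=\Big\langle a_j,\int_0^1\nabla f(z^0+t\Delta z)\,dt\Big\rangle .$$

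When $r=1$ and $f(z)=z$, this is the integrated-gradients attribution $\phi^{\rm IG}(p)$ (Sundararajan et al., 2017).

Let $\mathcal A$ be the class of additive maps $\sum_jg_j(x_j)$, with arbitrary $g_j:[0,1]\to\mathbb R^r$. Let $\mathcal M$ be the class of sums of an additive map and a multilinear polynomial. Distances to these classes are uniform: $\operatorname{dist}(p,\mathcal A)=\inf_{g\in\mathcal A}\sup_x\|p(x)-g(x)\|$.

Logarithms are natural unless marked, and $c,C>0$ are absolute constants that may change between occurrences. Our rates use

$$\gamma(d,k)=\sqrt k\,\log(2d/k)\quad(1\le k\le d),\qquad \gamma(d,k)=\gamma(d,d)\quad(k>d).$$

## 3 WHY PULLABILITY DOES NOT IMPLY ADDITIVITY

**Theorem 1 (Pullable Non-Additive Encoders).** *Let $d\ge72$, $r\ge1$ and $\varepsilon=1/\gamma(d,\lceil r/\log d\rceil)$. Give $\mathbb R^r$ the Euclidean norm. There is a $C^\infty$ encoder $p$ with $\|p\|\le9$ and the following properties.*

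*(i) For every baseline, explicand, ordering $\sigma$ and $\lambda\in[-1,1]^d$,*

$$\Big\|\sum_j\lambda_j(m_j^\sigma-a_j)\Big\|\le C\varepsilon .$$

*In particular, $D^*(p)\le C\varepsilon$.*

*(ii) There is a distribution $\mu$, uniform on $d^{13}$ points at which $\|p\|=1$, such that $\mathbb E_\mu\|p-g\|^2\ge1-4/d^2$ for every $g\in\mathcal A$.*

*(iii) $\operatorname{dist}(p,\mathcal M)\ge1/2$.*

Here $\varepsilon\asymp1/\log d$ for $r=1$ and $\varepsilon\asymp d^{-1/2}$ for $r\ge d\log d$. The decay is also polynomial for compressing encoders with $r=\lceil d^{\alpha}\rceil$, for any fixed $0<\alpha<1$.

**Proof idea.** Each feature is read as one of many symbols, or as blank. The encoder counts the matches between its input and each of a list of random templates. It applies a convex profile to each count and sums the results with random vector labels. There are too many templates for an additive map to fit the labels. On a single box, however, few templates are active, and each is almost additive.

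A straight segment may cross many symbols that appear at neither endpoint. To control their effect on the atoms, we detect symbols with logarithmic cutoffs. These extend to the complex plane with very small Dirichlet energy. Stokes' theorem then replaces the segment by two monotone paths that involve only the endpoint symbols. Appendix A gives the proof.

The curvature bound of Anonymous (2027) has the same constants in every norm. The passage from boxes to the whole cube does depend on the norm.

**Theorem 2 (A Larger Gap in Other Norms).** *For $d\ge72$ and $r\ge1$, there are a norm on $\mathbb R^r$ and a $C^\infty$ encoder $p$ with $D^*(p)>0$ and*

$$\operatorname{dist}(p,\mathcal A)\ge c\min\big\{d,\sqrt{r/\log d}\big\}\,D^*(p).$$

**Proof idea.** The residuals in the construction are essentially sparse combinations of labels. We choose a norm in which these combinations are small, and check by duality that additive maps remain far away.

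## 4 LOCAL-TO-GLOBAL ADDITIVITY

**Theorem 3 (Additive Approximation from Distortion).** *Let $p:[0,1]^d\to\mathbb R^r$ be $C^1$. In the Euclidean norm,*

$$\operatorname{dist}(p,\mathcal A)\le C\,\gamma(d,r)\,D^*(p).\tag{3}$$

*In every norm,*

$$\operatorname{dist}(p,\mathcal A)\le\min\big\{d,\ \sqrt r\,\lceil\log_2d\rceil\big\}\,D^*(p).\tag{4}$$

**Proof idea.** Project a dual witness of non-additivity onto a Gaussian direction. Its positive and negative parts are distributions with equal one-dimensional marginals. Repeatedly swapping coordinates between independent samples turns both into the same product distribution in $\lceil\log_2d\rceil$ rounds. Each round costs at most $\sqrt r\,D^*(p)$. A round involving $m$ samples also costs only $O(\sqrt m)\,D^*(p)$, because so few samples carry little information about the Gaussian direction. Appendix B gives the proof.

Let $\Gamma_2(d,r)$ be the least constant with $\operatorname{dist}(p,\mathcal A)\le\Gamma_2(d,r)D^*(p)$ for all Euclidean $C^1$ encoders. Let $\Gamma(d,r)$ be the least constant that works for all norms. Theorems 1–3 give the following.

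**Corollary 4 (The Local-to-Global Gap).** *For $d\ge72$ and $r\ge1$,*

$$c\,\gamma(d,\lceil r/\log d\rceil)\le\Gamma_2(d,r)\le C\,\gamma(d,r),$$

$$c\min\{d,\sqrt{r/\log d}\}\le\Gamma(d,r)\le\min\{d,\sqrt r\lceil\log_2d\rceil\}.$$

*The two sides differ by a factor $O(\sqrt{\log d})$ in the first line and $O(\log^{3/2}d)$ in the second. In the three regimes of Equation 1, the gap is determined up to absolute constants.*

## 5 PULLSHAP OUTSIDE THE EXACT REGIME

Small distortion controls only one term in the error decomposition of Anonymous (2027), and that decomposition bounds one feature at a time. For our encoders we can bound the entire structural error, summed over all features.

**Theorem 5 (Uniform Pullback Accuracy).** *Let $p$ and $\varepsilon$ be as constructed for Theorem 1. Let $f:\mathbb R^r\to\mathbb R$ have a $1$-Lipschitz gradient with $\|\nabla f(0)\|_2\le1$. For every baseline and explicand, exactly integrated PullSHAP satisfies*

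$$\|\phi^{\rm Pull}-\phi^{\rm Sh}(f\circ p)\|_1\le C\varepsilon .$$

**Proof idea.** Summation by parts along an ordering, together with Theorem 1(i), replaces the encoder's marginal contributions by its atoms. The squared norms of the atoms sum to $O(\varepsilon^2)$. A random coalition is therefore encoded close to the latent segment along which PullSHAP integrates.

The attributions themselves need not be small. If $x^0=0$, $x$ lies in the support of $\mu$, and $f=\langle p(x),\cdot\rangle$, they sum to $1$.

**Relation to the classical coincidence theorem.** Sun & Sundararajan (2011) prove that Aumann–Shapley and Shapley–Shubik attributions agree for all pairs of endpoints exactly on multilinear-plus-additive functions. Taking $r=1$ and $f(z)=z$ shows that approximate agreement does not force proximity to this class uniformly in $d$.

**Corollary 6 (Instability of the Coincidence Class).** *For every $d\ge72$ there is a smooth $F:[0,1]^d\to[-9,9]$ with*

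$$\sup_{x^0,x}\|\phi^{\rm IG}(F)-\phi^{\rm Sh}(F)\|_1\le\frac{C}{\log d},\qquad \operatorname{dist}(F,\mathcal M)\ge\frac12 .$$

By Theorem 1(i), the same error bound holds with $\phi^{\rm Sh}$ replaced by the marginal-contribution vector of any single ordering.

## 6 RELATED WORK

**Attribution and additive models.** Anonymous (2027) introduce the atoms and distortion used here and prove that small mixed curvature implies small distortion. They do not study a converse. Bordt & von Luxburg (2023) relate Shapley explanations to generalized additive models. Günther et al. (2026, Theorem 6) show that approximate invariance of each SHAP value to the other features yields an additive approximation, with a factor $d^2$ in mean squared error. Their hypothesis and loss differ from ours.

**Approximate modularity.** Kalton & Roberts (1983) prove that a nearly additive real set function is uniformly close to an additive one, with a dimension-free constant. Improvements to the constant include Feige et al. (2017) and Ho & Kania (2026), and Kochanek (2013) studies vector-valued versions. In our terms, these results concern the vertices of one box. We assume an additive approximation on each box and ask whether one map serves for all boxes.

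**Sources of the techniques.** The profile $s\log s$ and its logarithmic departure from linearity come from the quasi-linear maps of Ribe (1979) and Kalton & Peck (1979). Planting values on a sparse random set system is in the spirit of Balcan & Harvey (2011). Our label estimate is the standard restricted-isometry argument (Baraniuk et al., 2008). The logarithmic cutoff is the classical proof that a point in the plane has zero capacity.

Dual witnesses with equal marginals appear in Chierichetti et al. (2015). Mixing to a product measure by coordinate swaps is the recombination process studied by Rabani et al. (1998). Independent arrival times for Shapley values go back to Owen (1972).

To our knowledge, the new elements are the polynomial gaps and their matching upper bounds, the contour argument that realizes the examples for integrated atoms, and Corollary 6.

## 7 DISCUSSION AND LIMITATIONS

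A distortion diagnostic can pass on every box while the encoder remains far from every additive map. Corollary 4 states how small the distortion must be before approximate global additivity follows.

In mean square, the gap requires dependent features. For a product distribution $\mu$ and the Euclidean norm, some $g\in\mathcal A$ always satisfies $\mathbb E_\mu\|p-g\|^2\le2D^*(p)^2$ (Appendix B.3).

Our encoders are worst-case constructions with exponentially large derivatives. Theorem 5 concerns absolute error with exact integrals. It gives no guarantee for low-order quadrature, and we make no claim about trained networks.

Two questions remain open. One is to close the logarithmic gaps for intermediate $r$. The other is whether the attribution error rates in Theorem 5 and Corollary 6 can be improved, since our optimality results concern distortion.

## A PROOFS FOR THE CONSTRUCTIONS

Throughout this appendix, $d\ge72$, $n=d^{10}$, $M=d^{13}$ and $k_r=\min\{d,\lceil r/\log d\rceil\}$.

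### A.1 Templates and labels

Given words $u,u',w\in[n]^d$, put $e_w=|\{j:w_j\in\{u_j,u'_j\}\}|$. Call $w$ *active* for $(u,u')$ if $e_w\ge3$.

**Lemma 7 (Templates).** *There is a set $\mathcal W\subset[n]^d$ of $M$ words, any two of which agree in at most two positions, such that for all $u,u'\in[n]^d$,*

$$\sum_{w\in\mathcal W\text{ active}}e_w\le9d.\tag{5}$$

*Proof.* Draw $M$ independent uniform words. The probability that some pair agrees in three positions is at most $M^2d^3/n^3=1/d$.

Fix $u,u'$ and let $\theta=n/(4d)$. Since $\Pr(e_w=e)\le(2d/n)^e$,

$$\mathbb E\,\theta^{(e_w-2)_+}\le1+\sum_{e\ge3}(2d/n)^e\theta^{e-2}=1+4d^2/n^2 .$$

By Markov's inequality and a union bound, the probability that $\sum_w(e_w-2)_+>3d$ for some $u,u'$ is at most

$$n^{2d}\exp(4Md^2/n^2)\,\theta^{-3d}\le2(64d^3/n)^d<1/2 .$$

Some draw avoids both bad events. Equation 5 follows because $e\le3(e-2)$ for $e\ge3$. □

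Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal W}$ onto the functions $w\mapsto\sum_jg_j(w_j)$. Its rank is at most $nd=M/d^2$.

**Lemma 8 (Labels).** *There are Euclidean unit vectors $v_w\in\mathbb R^r$, forming the rows of an $M\times r$ matrix $V$, such that*

$$\|\Pi V\|_{\rm F}^2\le4M/d^2,\tag{6}$$

$$|\langle v_w,v_{w'}\rangle|\le8\sqrt{(\log d)/r}\quad(w\ne w'),\tag{7}$$

$$\Big\|\sum_wy_wv_w\Big\|_2\le32\big(\|y\|_2+\|y\|_1/\sqrt{k_r}\big)\quad(y\in\mathbb R^{\mathcal W}).\tag{8}$$

*Proof.* Choose the entries of $V$ independently and uniformly from $\{\pm r^{-1/2}\}$. Since $\mathbb E\|\Pi V\|_{\rm F}^2=\operatorname{rank}\Pi$, Equation 6 fails with probability at most $1/4$. By Hoeffding's inequality, Equation 7 fails with probability at most $M^2d^{-32}<1/4$.

If $k_r=1$, Equation 8 follows from the triangle inequality. Otherwise $k_r\le2r/\log d$. For fixed unit vectors $z$ and $y$, Hoeffding's inequality gives

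$$\Pr\Big(\Big\langle z,\sum_wy_wv_w\Big\rangle>8\Big)\le e^{-32r}.$$

Take a union bound over supports of size $k_r$ and over $1/2$-nets of the two unit spheres. There are at most $5^r(5M)^{k_r}\le e^{30r}$ choices. So, except with probability $e^{-2r}<1/4$, every $k_r$-sparse $y$ satisfies $\|\sum_wy_wv_w\|_2\le32\|y\|_2$.

For general $y$, sort the entries by decreasing magnitude and cut them into blocks of size $k_r$. The Euclidean norm of each block after the first is at most $k_r^{-1/2}$ times the $\ell_1$ norm of the preceding block. Summing over blocks gives Equation 8. The three failure probabilities total less than one. □

### A.2 The encoder

Fix an integer $1\le k\le d$, and put $\ell=\log(2d/k)$ and $\tau=8d/k$.

**The profile.** Choose a smooth $\psi$ with $\psi(0)=\psi'(0)=0$ whose second derivative is supported in $[2,\tau]$, satisfies $0\le\psi''(s)\le1/s$ there, and equals $1/s$ on $[3,\tau-1]$. Then $\psi$ is convex and vanishes on $[0,2]$. Moreover, for $s\ge0$,

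$$0\le\psi'(s)\le\min\{s,2\ell\},\qquad \psi(d)\ge d\ell/4.\tag{9}$$

The first bound uses $\psi''\le1/2$ and $\log(\tau/2)\le2\ell$. For the second, every $s\ge d/2$ satisfies $\psi'(s)\ge\log(\min\{d/2,\tau-1\}/3)\ge\ell/2$, because $d\ge72$.

**The symbol detector.** Let $\chi$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, with $0\le\chi'\le2$. Put $\Lambda=13d^2M$ and define, for $\zeta\in\mathbb C$,

$$b(\zeta)=\chi\big(\Lambda^{-1}\log(1/|\zeta|)\big),\qquad b(0)=1 .$$

This function is smooth, nonincreasing in $|\zeta|$, and zero for $|\zeta|\ge e^{-\Lambda}$. Its Dirichlet energy is

$$\int_{\mathbb C}|\nabla b|^2\le2\pi\int_{e^{-2\Lambda}}^{e^{-\Lambda}}\frac{4}{\Lambda^2t}\,dt=\frac{8\pi}{\Lambda}.\tag{10}$$

**The encoder.** Place symbol $\alpha\in[n]$ at $\xi_\alpha=\alpha/(2dn)$. Define $\beta(x)\in[0,1]^{d\times n}$ by $\beta_{j\alpha}(x)=b(x_j-\xi_\alpha)$. Since $e^{-\Lambda}<1/(4dn)$, each row of $\beta(x)$ has at most one nonzero entry, and row $j$ vanishes when $x_j\in\{0,1\}$. Set

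$$s_w(\beta)=\sum_j\beta_{j,w_j},\qquad p(x)=\frac1{\psi(d)}\sum_{w\in\mathcal W}\psi\big(s_w(\beta(x))\big)\,v_w.\tag{11}$$

The map $p$ is smooth and vanishes on $\{0,1\}^d$. At the point $x^w=(\xi_{w_j})_{j\le d}$ we have $s_w=d$ and $s_{w'}\le2$ for $w'\ne w$. Hence

$$p(x^w)=v_w.\tag{12}$$

Say that $(u,u')$ *carries* a matrix $\beta$ if $\beta_{j\alpha}=0$ whenever $\alpha\notin\{u_j,u_j'\}$. In that case $s_w(\beta)\le e_w$, so $\psi,\psi',\psi''$ all vanish at $s_w(\beta)$ for inactive $w$. Every $\beta(x)$ is carried by some pair $(u,u)$. Convexity gives $\psi(s)\le s\psi(d)/d$ on $[0,d]$, so Equation 5 yields $\|p\|_2\le9$.

### A.3 Atoms along every segment

For a piecewise smooth path $P$ in $[0,1]^{d\times n}$, write

$$I_{jw}(P)=\int_P\psi'(s_w)\,d\beta_{j,w_j}.$$

Call $P$ *monotone* if each coordinate is monotone, in either direction.

Fix $x^0,x$ and an ordering $\sigma$. Let $P_0(t)=\beta(x^0+t\Delta x)$. Let $P_\sigma$ be the monotone path from $\beta(x^0)$ to $\beta(x)$ that changes one row at a time, linearly, in the order $\sigma$. By the chain rule,

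$$a_j=\frac1{\psi(d)}\sum_wI_{jw}(P_0)v_w,\qquad m_j^\sigma=\frac1{\psi(d)}\sum_wI_{jw}(P_\sigma)v_w.\tag{13}$$

**Lemma 9 (Contour Deformation).** *There are a matrix $\beta^*$, a coordinatewise nonincreasing path $P_-$ from $\beta(x^0)$ to $\beta^*$, and a coordinatewise nondecreasing path $P_+$ from $\beta^*$ to $\beta(x)$, such that*

$$I_{jw}(P_0)=I_{jw}(P_-)+I_{jw}(P_+)+\eta_{jw},\qquad\sum_{j,w}|\eta_{jw}|\le1.$$

*Proof.* Extend $P_0$ to a smooth map $B:\mathbb C\to[0,1]^{d\times n}$ by

$$B_{j\alpha}(\zeta)=b(x_j^0+\zeta\Delta x_j-\xi_\alpha).$$

If $\Delta x_j=0$, this coordinate is constant. Otherwise it is $b$ composed with a similarity of the plane, which preserves Dirichlet energy. Every coordinate of $B$ therefore has energy at most $8\pi/\Lambda$.

Choose $T>0$ with $T|\Delta x_j|\ge1$ whenever $\Delta x_j\ne0$. Let $R$ be the rectangle with corners $0,\,1,\,1+\mathrm iT,\,\mathrm iT$. On its top side all nonconstant coordinates of $B$ vanish, so $B$ equals a constant $\beta^*$ there.

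For real $t$, the modulus $|x_j^0+(t+\mathrm iy)\Delta x_j-\xi_\alpha|$ is nondecreasing in $y\ge0$. We may therefore take $P_-$ to be the image of the left side traversed upward, and $P_+$ the image of the right side traversed downward.

The exterior derivative of $\psi'(s_w)\,d\beta_{j,w_j}$ is $\psi''(s_w)\sum_id\beta_{i,w_i}\wedge d\beta_{j,w_j}$. By Stokes' theorem, the bound $\psi''\le1/2$, and Cauchy–Schwarz,

$$|\eta_{jw}|\le\frac12\sum_{i=1}^d\int_R|\nabla B_{i,w_i}|\,|\nabla B_{j,w_j}|\le\frac{4\pi d}{\Lambda}.$$

There are $dM$ pairs $(j,w)$, and $4\pi d^2M\le\Lambda$. □

**Lemma 10 (Residual Structure).** *For every $\lambda\in[-1,1]^d$ there is $y\in\mathbb R^{\mathcal W}$ with*

$$\sum_j\lambda_j(m_j^\sigma-a_j)=\frac1{\psi(d)}\sum_wy_wv_w,\qquad\|y\|_1\le55d,\quad\|y\|_\infty\le55d/k .$$

*Proof.* Choose $(u,u')$ carrying both $\beta(x^0)$ and $\beta(x)$. It then carries every point of the three monotone paths $P_-,P_+,P_\sigma$. On any one of these paths $P$, integration by parts gives

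$$I_{jw}(P)=\big[\beta_{j,w_j}\psi'(s_w)\big]_{\rm start}^{\rm end}-\int_P\beta_{j,w_j}\psi''(s_w)\,ds_w .$$

The last integral vanishes for inactive $w$. For active $w$,

$$\sum_j\Big|\int_P\beta_{j,w_j}\psi''(s_w)\,ds_w\Big|\le\int_Ps_w\psi''(s_w)\,|ds_w|\le\int_P\mathbf 1\{s_w\le\tau\}\,|ds_w|\le2\min\{e_w,\tau\}.$$

For the final inequality, split $s_w$ into the sum of its nondecreasing terms and the sum of its remaining terms. Both sums are monotone, and both lie in $[0,\min\{e_w,\tau\}]$ whenever $s_w\le\tau$.

The boundary terms cancel in $I_{jw}(P_\sigma)-I_{jw}(P_-)-I_{jw}(P_+)$. Put $y_w=\sum_j\lambda_j(I_{jw}(P_\sigma)-I_{jw}(P_0))$. Equation 13 gives the stated identity, and Lemma 9 gives

$$|y_w|\le6\min\{e_w,\tau\}\mathbf 1\{w\text{ active}\}+\sum_j|\eta_{jw}| .$$

Thus $\|y\|_1\le54d+1$ by Equation 5, and $\|y\|_\infty\le48d/k+1$. □

### A.4 Proof of Theorem 1

*Proof.* Use the encoder in Equation 11 with $k=k_r$, so that $\varepsilon=1/(\sqrt k\,\ell)$.

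**Step 1: distortion.** The vector in Lemma 10 satisfies $\|y\|_2\le(\|y\|_1\|y\|_\infty)^{1/2}\le55d/\sqrt k$. Equations 8 and 9 give

$$\Big\|\sum_j\lambda_j(m_j^\sigma-a_j)\Big\|_2\le\frac{4}{d\ell}\cdot32\cdot\frac{110d}{\sqrt k}=C\varepsilon .$$

To bound the distortion of $S$, take $\lambda=\mathbf 1_S$ and an ordering that lists $S$ first. This proves (i).

**Step 2: additive maps.** Let $\mu$ be uniform on the points $x^w$. For $g\in\mathcal A$, the matrix with rows $g(x^w)$ has its columns in the range of $\Pi$. By Equations 6 and 12,

$$\sum_w\|p(x^w)-g(x^w)\|_2^2\ge\|V-\Pi V\|_{\rm F}^2\ge M(1-4/d^2).$$

This proves (ii).

**Step 3: multilinear terms.** Suppose $h\in\mathcal M$ satisfies $\|p-h\|_2\le\rho$ everywhere. Write $h=g+\sum_{|T|\ge2}h_T\prod_{j\in T}x_j$ with $g\in\mathcal A$. Mixed differences annihilate $g$, so

$$h_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}h(\mathbf 1_S).$$

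Since $p$ vanishes on $\{0,1\}^d$, we get $\|h_T\|_2\le2^{|T|}\rho$. Every coordinate of $x^w$ is at most $1/(2d)$. Therefore

$$\|h(x^w)-g(x^w)\|_2\le\rho\sum_{t\ge2}\binom dt d^{-t}\le(e-2)\rho .$$

Step 2 now gives $(e-1)\rho\ge(1-4/d^2)^{1/2}$, so $\rho\ge1/2$. □

**Remark (the curvature bound does not cover these encoders).** On the box from $0$ to $x^w$, the encoder vanishes at the baseline and at every singleton hybrid, but has norm one at the explicand. Equation 47 of Anonymous (2027) bounds this discrepancy by their total mixed curvature $\mathcal K_p$. Hence $\mathcal K_p\ge1$ on that box, and their distortion bound $2\mathcal K_p$ does not tend to zero.

### A.5 Proof of Theorem 2

*Proof.* Use the encoder in Equation 11 with $k=d$. Lemma 10 holds for every $k$, so it still applies. Let

$$K=\Big\{\sum_wy_wv_w:\|y\|_\infty\le1,\ \|y\|_1\le d\Big\}.$$

Take the norm whose unit ball is the convex hull of $K$ and the Euclidean unit ball. Lemma 10 and Equation 9 give $D^*(p)\le55/\psi(d)\le C/d$.

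The dual norm $\|z\|_*$ is the larger of $\|z\|_2$ and the sum of the $d$ largest numbers $|\langle z,v_w\rangle|$. Thus $\|z\|_*\le d\|z\|_2$ for every $z$. Equation 7 gives $\|v_w\|_*\le1+8d\sqrt{(\log d)/r}$.

Let $z_w$ be the rows of $V-\Pi V$. By Equation 6, the rows of $\Pi V$ have mean Euclidean norm at most $2/d$. Hence

$$\frac1M\sum_w\|z_w\|_*\le3+8d\sqrt{(\log d)/r}.$$

For every $g\in\mathcal A$, orthogonality gives

$$\frac1M\sum_w\langle z_w,p(x^w)-g(x^w)\rangle=\frac1M\|V-\Pi V\|_{\rm F}^2\ge\frac12 .$$

Therefore $\operatorname{dist}(p,\mathcal A)\ge c/(1+d\sqrt{(\log d)/r})$. Combining this with $D^*(p)\le C/d$ proves the inequality. Finally, $D^*(p)>0$ by Equation 4. □

## B PROOFS FOR ADDITIVITY AND ERROR CONTROL

### B.1 Proof of Theorem 3

*Proof.* Write $D=D^*(p)$ and $L=\lceil\log_2d\rceil$.

**Step 1: two consequences of completeness.** Take baseline $0$ and put $g(x)=p(0)+\sum_j(p(x_{\{j\}})-p(0))$. This map is additive. Each summand is within $D$ of $a_j$, and the atoms sum to $p(x)-p(0)$. Hence $\operatorname{dist}(p,\mathcal A)\le dD$ in every norm. This also settles the case $D=0$, so we now scale to $D=1$.

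Adding the residuals of $S$ and its complement in Equation 2 gives, for every box,

$$\|p(x_S)+p(x_{S^c})-p(x)-p(x^0)\|\le2.\tag{14}$$

It suffices to prove the remaining bounds on each finite grid $\{0,1/N,\dots,1\}^d$. An additive map on the grid extends additively by rounding each coordinate. By uniform continuity of $p$, the extra error tends to zero as $N\to\infty$.

**Step 2: recombination.** Let $\nu$ be a distribution on the grid, and let $X^0,X^1,\dots$ be independent samples from it. Let $\nu_l$ be the law of the point whose $j$th coordinate is $X_j^{\,j\bmod2^l}$. Then $\nu_0=\nu$, and $\nu_L$ is the product of the marginals of $\nu$.

For $0\le l<L$, put $m=2^{l+1}$ and define

$$Y_j=X_j^{\,j\bmod2^l},\qquad Y'_j=X_j^{\,2^l+(j\bmod2^l)}.$$

Both points have law $\nu_l$. Exchange their coordinates on $\{j:j\bmod m\ge2^l\}$. The resulting points $\widetilde Y,\widetilde Y'$ both have law $\nu_{l+1}$. Set

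$$\Delta_l=\tfrac12\big(p(Y)+p(Y')-p(\widetilde Y)-p(\widetilde Y')\big).$$

This is a function of $m$ samples whose definition does not involve $\nu$. By Equation 14 and telescoping,

$$\|\Delta_l\|\le1,\qquad \mathbb E_\nu p-\mathbb E_{\nu_L}p=\sum_{l<L}\mathbb E_{\nu^{\otimes m}}\Delta_l.\tag{15}$$

**Step 3: a randomized dual witness.** Use the Euclidean norm. Let $\rho$ be the distance of $p$ from additive maps on the grid, and assume $\rho>0$. By Hahn–Banach, there are a distribution $\mu$ on the grid and unit vectors $v(x)$ such that

$$\mathbb E_\mu\langle v,p\rangle=\rho,\qquad\mathbb E_\mu\big[v(X)\mathbf 1\{X_j=t\}\big]=0\quad\text{for all }j,t.$$

For a standard Gaussian $G\in\mathbb R^r$, define

$$y_G(x)=\langle G,v(x)\rangle_+,\qquad Z_G=\mathbb E_\mu y_G,\qquad\mu_G=y_G\,\mu/Z_G .$$

Since $y_G-y_{-G}=\langle G,v\rangle$, we have $Z_G=Z_{-G}=\frac12\mathbb E_\mu|\langle G,v\rangle|$. This is positive almost surely, and $\mathbb EZ_G^2\le1/4$. For the same reason, $\mu_G$ and $\mu_{-G}$ have equal one-dimensional marginals.

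Apply Equation 15 with $\nu=\mu_G$, take the inner product with $Z_GG$, and average over $G$. The first term gives $\rho/2$, because $\mathbb E[y_G(x)G]=v(x)/2$. The product-measure term is odd in $G$ and averages to zero. Thus

$$\frac\rho2=\sum_{l<L}T_l,\qquad T_l=\mathbb E_G\Big[Z_G\big\langle G,\mathbb E_{\mu_G^{\otimes m}}\Delta_l\big\rangle\Big].\tag{16}$$

**Step 4: the cost of one round.** Cauchy–Schwarz gives

$$T_l\le\mathbb E\big[Z_G\|G\|_2\big]\le\sqrt r/2.\tag{17}$$

For a second bound, let $\theta>0$ and put

$$W_G=\mathbb E_{\mu^{\otimes m}}\exp\big(\theta\langle G,\Delta_l\rangle-\theta^2/2\big).$$

Then $\mathbb EW_G\le1$. The variational inequality $\mathbb E_\nu h\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^h$ gives

$$\theta\big\langle G,\mathbb E_{\mu_G^{\otimes m}}\Delta_l\big\rangle\le m\,\mathrm{KL}(\mu_G\|\mu)+\theta^2/2+\log W_G.\tag{18}$$

Using $t\log t\le t^2$, $-t\log t\le1/e$ and $\log t\le\sqrt t$, we obtain

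$$\mathbb E\big[Z_G\mathrm{KL}(\mu_G\|\mu)\big]=\mathbb E\big[\mathbb E_\mu (y_G\log y_G)-Z_G\log Z_G\big]\le\tfrac12+\tfrac1e\le1,$$

$$\mathbb E[Z_G\log W_G]\le(\mathbb EZ_G^2)^{1/2}(\mathbb EW_G)^{1/2}\le\tfrac12 .$$

Multiply Equation 18 by $Z_G$ and average. Since $\mathbb EZ_G\le1/2$, this gives $\theta T_l\le m+\theta^2/4+1/2$. Taking $\theta=2\sqrt m$ yields $T_l\le2\sqrt m$. Consequently,

$$\rho\le\sum_{l<L}\min\big\{\sqrt r,\ 4\cdot2^{(l+1)/2}\big\}.$$

If $r\ge d$, the geometric sum is $O(\sqrt d)$. If $r<d$, the terms with $2^{l+1}\le r$ sum to $O(\sqrt r)$, and there are $O(\log(2d/r))$ other terms. This proves Equation 3.

**Step 5: arbitrary norms.** For scalar functions, Equations 16 and 17 give $\rho\le L$. Let $B_*$ be the dual unit ball of the given norm, and embed $\mathbb R^r$ isometrically in $\ell_\infty(B_*)$. For each $z\in B_*$, the scalar function $\langle z,p\rangle$ has distortion at most $1$. Approximating each separately gives an additive $\ell_\infty(B_*)$-valued map within $L$ of $p$ on the grid.

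By Kadec & Snobar (1971), every $r$-dimensional subspace of a Banach space is the range of a linear projection of norm at most $\sqrt r$. Applying this projection gives an additive $\mathbb R^r$-valued map within $\sqrt r\,L$ of $p$. Together with Step 1, this proves Equation 4. □

### B.2 Proof of Theorem 5

*Proof.* We use the notation of Appendix A with $k=k_r$. Unmarked norms are Euclidean.

**Step 1: size of the atoms.** Let $P$ be a monotone path carried by $(u,u')$. Then $I_{jw}(P)=0$ unless $w$ is active and $w_j\in\{u_j,u_j'\}$. In that case $|I_{jw}(P)|\le\psi'(e_w)$. Equations 5 and 9 give $\sum_{j,w}|I_{jw}(P)|\le18d\ell$. By Equation 13 and Lemma 9,

$$\sum_j\|m_j^\sigma\|\le72,\qquad\sum_j\|a_j\|\le145.\tag{19}$$

Each of $P_-$ and $P_+$ is carried by a pair of the form $(u,u)$. For such a path, an active template contributes to at most $e_w$ features. By Lemma 7, two distinct templates contribute together to at most two features. Writing $I_j=(I_{jw})_w$, we get

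$$\sum_j\|I_j\|_2^2\le\sum_we_w\psi'(e_w)^2\le36d\ell^2,$$

$$\sum_j\|I_j\|_1^2\le36d\ell^2+2\Big(\sum_w\psi'(e_w)\Big)^2\le36d\ell^2+162d^2 .$$

Since $\ell^2\le2d/k$, Equation 8 yields $\sum_j\|\sum_wI_{jw}v_w\|^2\le Cd^2/k$. Add the two paths and the errors $\eta_{jw}$, and divide by $\psi(d)$. This gives

$$\Big(\sum_j\|a_j\|^2\Big)^{1/2}\le C\varepsilon.\tag{20}$$

**Step 2: replacing marginals by atoms.** Fix an ordering $\sigma$. The marginal contribution of $j$ to $f\circ p$ is $\langle g_j,m_j^\sigma\rangle$, where

$$g_j=\int_0^1\nabla f\big(p(x_{S_j})+s\,m_j^\sigma\big)\,ds .$$

Since $\|p\|\le9$, we have $\|g_j\|\le10$. If $j'$ immediately follows $j$, then $\|g_{j'}-g_j\|\le\|m_j^\sigma\|+\|m_{j'}^\sigma\|$. By Equation 19, the sequence $(g_j)$ has total variation at most $144$ along $\sigma$.

Let $\lambda_j$ be the sign of $\langle g_j,m_j^\sigma-a_j\rangle$. By Theorem 1(i), every partial sum of the vectors $\lambda_j(m_j^\sigma-a_j)$ has norm at most $C\varepsilon$. Summation by parts gives

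$$\sum_j|\langle g_j,m_j^\sigma-a_j\rangle|\le(10+144)\,C\varepsilon.\tag{21}$$

**Step 3: downstream allocation.** Generate $\sigma$ by sorting independent uniform times $U_1,\dots,U_d\in[0,1]$. Then $\phi_j^{\rm Sh}=\mathbb E\langle g_j,m_j^\sigma\rangle$ and $\phi_j^{\rm Pull}=\mathbb E\langle\nabla f(z^0+U_j\Delta z),a_j\rangle$.

For $s\in[0,1]$, the point $p(x_{S_j})+s\,m_j^\sigma$ is a convex combination of two encoded hybrids. It is therefore within $D^*(p)$ of $z^0+\sum_{i\in S_j}a_i+sa_j$. This last point differs from $z^0+U_j\Delta z$ by

$$\sum_{i\ne j}\big(\mathbf 1\{U_i<U_j\}-U_j\big)a_i+(s-U_j)a_j .$$

Given $U_j$, the terms with $i\ne j$ are independent and centered. The expected squared norm of the display is thus at most $\sum_i\|a_i\|^2$. By Equation 20, Theorem 1(i), and the Lipschitz bound on $\nabla f$,

$$\mathbb E\|g_j-\nabla f(z^0+U_j\Delta z)\|\le C\varepsilon .$$

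Multiply by $\|a_j\|$ and sum using Equation 19. This gives $\sum_j|\mathbb E\langle g_j,a_j\rangle-\phi_j^{\rm Pull}|\le C\varepsilon$. Adding the expectation of Equation 21 completes the proof. □

### B.3 Independent features

Let $\mu$ be a product distribution, and let $p=\sum_Tp_T$ be the orthogonal Hoeffding decomposition in $L^2(\mu;\mathbb R^r)$. Draw $x^0$ and $x$ independently from $\mu$, and draw $S$ uniformly.

Consider the expression inside the norm in Equation 14. A component $p_T$ cancels unless $T$ meets both $S$ and $S^c$. When it meets both, it contributes four terms, and all surviving terms are mutually orthogonal. Each $T$ with $|T|\ge2$ meets both sets with probability at least $1/2$. Taking second moments gives

$$2\sum_{|T|\ge2}\mathbb E_\mu\|p_T\|_2^2\le4D^*(p)^2 .$$

The additive map $g=\sum_{|T|\le1}p_T$ therefore satisfies $\mathbb E_\mu\|p-g\|_2^2\le2D^*(p)^2$. □
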